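# How Many Judge Samples Does Bridge Need? A Sharp Threshold and the Exact Efficiency Bound for Binary Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bridge model of Maia Polo et al. estimates gaps between human and LLM judgments from $n$ human-rated items, each rated $m$ times by a chain-of-thought judge. Its efficiency guarantee assumes $m/n\to\infty$. We determine how far this assumption can be weakened for binary ratings, when the latent judge scores have an arbitrary distribution with an unknown finite bound. Under a rank condition, and outside the exceptional case where the inverse judge slope is an integer, the threshold for locally uniform root-$n$ estimation is
$$m=\frac{\log n}{4\log(1+\sqrt2)}\approx0.284\log n .$$
Below the threshold, the optimal error is $(3+2\sqrt2)^{-m}$ on the exponential scale. Above it, we find the exact local minimax variance: items whose latent scores lie in a certain window contribute all of their Fisher information, and the other items contribute none. The window is given by a planar obstacle problem and depends only on the limit of $m/\log n$.

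## 1 Introduction

An LLM judge that reasons before answering gives different verdicts on different runs. The Bridge framework [1] treats the log-odds of these verdicts as a latent score and relates it to human ratings through a logistic model. The coefficients of that model measure how features such as response length separate the judge from people.

Latent scores must be estimated by repeated sampling, which is expensive. The main theorem of [1] matches the variance of an oracle that knows every score, provided $m/n\to\infty$. Its extension in Appendix C.2 states a larger variance when $m$ is proportional to $n$. We ask for the best variance that any estimator can achieve with a given budget.

For binary ratings, the whole transition takes place at $m\sim c\log n$. Our contributions are:

1. **The exact efficiency bound.** For $c>c_*=1/(4\log(1+\sqrt2))$, the efficient information is the oracle information of the items with latent score in a window $(-R,R)$. We construct an estimator that attains it and prove a matching lower bound (Theorem 3).
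2. **The threshold and the rate below it.** The window closes at $c_*$. For smaller budgets, the error decays with exponent exactly $\log(3+2\sqrt2)$ per judge sample. At slightly smaller separations, different parameters can generate identical data (Theorem 4).
3. **The size of the window.** The largest usable odds $e^R$ lie between $c/c_*$ and $\pi^2c$. The first expression is sharp at the threshold, and the second is sharp as $c\to\infty$ (Proposition 1).

The upper bounds need the information in the window to be nonsingular, and exact efficiency needs the window's boundary to have probability zero. The lower bounds need the inverse judge slope to be a non-integer. They apply to estimators that remain valid when a vanishing fraction of the latent scores is moved within a sufficiently large bounded interval.

### 1.1 Related work

Recent theory for LLM judges addresses efficient correction of noisy verdicts [2] and allocation of queries across judges [3]. The closest results to ours come from panel data, where latent scores are incidental parameters and $m$ is the panel length. Conditional likelihood [4] and functional differencing [5] eliminate such parameters exactly in special models. Orthogonal moments of a fixed order $q$ allow $n/m^q\to0$ [6].

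Dhaene and Weidner [7] construct approximate moment conditions for models without exact ones. Beyhum, Dhaene, Pakel and Weidner [8], who focus on average effects, prove exponentially small bias under regularity conditions. Exponential upper bounds are also known for identified sets of average effects in logit panels [9, 10]. These results already point to logarithmic budgets. To our knowledge, they give neither the optimal exponent for a common parameter nor the efficiency bound at $m\asymp\log n$.

Our proofs borrow three ideas. Using an obstacle problem as the weight in Hörmander's estimate comes from work on Bergman kernels [11, 12]. Our contour summation resembles Hara and Hino's treatment of binomial sums with fractional indices [13]. Building indistinguishable mixtures by duality with an approximation problem follows [14].

## 2 Problem setup

We use the Bridge model with two rating levels. An item has covariates $X$ in a compact set $\mathcal X\subset\mathbb R^d$ and a latent judge score $Z$. The pairs $(X,Z)$ are i.i.d. with unknown law $G$. Given $(X,Z)$, the human rating $Y\in\{0,1\}$ and the number $S$ of positive judge verdicts are independent, with
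$$S\sim\mathrm{Bin}(m,\sigma(Z)),\qquad \Pr(Y=1\mid X,Z)=p_\theta(X,Z)=\sigma(\lambda_\theta(X,Z)).$$
Here $\sigma$ is the logistic function, $\theta=(\alpha,\beta,\gamma)$, and
$$\lambda_\theta(x,z)=a_\theta(x)+bz,\qquad a_\theta(x)=-\alpha-\gamma^\top x/\beta,\qquad b=1/\beta .$$
The scalar $\beta$ is the judge slope, and $\gamma$ contains the human–LLM gaps. We observe $n$ copies of $(X,S,Y)$.

Throughout, $m=m_n\to\infty$, and $\theta$ is interior to a compact set $\Theta$ on which $\beta\ne0$. Let $\mathcal G_M$ be the set of laws on $\mathcal X\times[-M,M]$. We assume $G\in\mathcal G_M$ for some unknown finite $M$. We call $(\theta_n,G_n)$ a *local sequence* if $\theta_n\to\theta$, $G_n\to G$ in total variation, and all $G_n$ belong to a common $\mathcal G_{M'}$.

The oracle score and its truncated information are
$$\dot\ell_\theta(x,z,y)=(y-p_\theta(x,z))\nabla_\theta\lambda_\theta(x,z),\qquad \mathcal I_r=\mathbb E\big[\dot\ell_\theta\dot\ell_\theta^\top\mathbf 1\{|Z|<r\}\big].$$
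The oracle variance in [1] is $\mathcal I_\infty^{-1}$.

## 3 The information window

### 3.1 The obstacle problem and the estimator

**The obstacle problem.** Write $\zeta=z+iv$, $U(\zeta)=\log(1+e^z)$ and $\mathbb S=\{|v|\le2\pi\}$. For $t\ge0$, let $\mathcal W_t$ consist of the continuous functions $W:\mathbb C\to[0,t]$ such that $W=t$ for $|v|\ge2\pi$ and $U-W$ is subharmonic. Define
$$w_t(\zeta)=\inf_{W\in\mathcal W_t}W(\zeta),\qquad \Lambda(z)=\sup\{t:w_t(z)=0\}\quad(z\in\mathbb R).$$

Informally, $e^{-m\Lambda(z)}$ is the smallest worst-case bias of a bounded estimating function that uses the items with score $z$. The strip appears because the bias is governed by an exponential sum on the real line, while the signal is governed by the same sum shifted by $2\pi i$.

**Proposition 1 (The exponent).** *The function $\Lambda$ is even, continuous and strictly decreasing on $[0,\infty)$. The function $e^z\Lambda(z)$ is nondecreasing, and*
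$$\Lambda(0)=\Lambda_*:=\log(3+2\sqrt2),\qquad \lim_{z\to\infty}e^z\Lambda(z)=\pi^2/2 .$$

**Correcting the score.** Let $\hat z_s=\log\{(s+\frac12)/(m-s+\frac12)\}$ be the empirical logit. A uniformly vanishing correction makes the trimmed plug-in score almost unbiased.

**Proposition 2 (Corrected score).** *Let $r>0$ and $0<t<\Lambda(r)$. Let $\omega$ be continuous and vanish outside $[-r,r]$. There are functions $\psi_m(x,s,y;\theta)$, continuously differentiable in $\theta$, for which the following hold uniformly over $x\in\mathcal X$ and $\theta\in\Theta$ as $m\to\infty$.*

*(a) The difference $\psi_m-\omega(\hat z_s)\dot\ell_\theta(x,\hat z_s,y)$ and its gradient in $\theta$ tend to zero, uniformly in $(s,y)$.*

*(b) For every $M$, $\ \sup_{|z|\le M}\|\mathbb E_\theta[\psi_m\mid X=x,Z=z]\|=o(e^{-tm})$.*

Suppose that $\log n/(2m)\to\kappa\in[0,\Lambda_*)$. Define $R>0$ by $\Lambda(R)=\kappa$, with $R=\infty$ if $\kappa=0$.

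> **Fitting with the corrected score**
>
> 1. Choose $r_j$ strictly increasing to $R$, numbers $t_j\in(\kappa,\Lambda(r_j))$, and continuous $\omega_j$ with $\mathbf 1_{[-r_{j-1},r_{j-1}]}\le\omega_j\le\mathbf 1_{[-r_j,r_j]}$.
> 2. Take $\psi_m$ from Proposition 2 for $(r_j,t_j,\omega_j)$, where $j=j(n)\to\infty$ slowly, as specified in Appendix A.3.
> 3. Let $\hat\theta$ minimize $\|\sum_i\psi_m(X_i,S_i,Y_i;\cdot)\|$ over $\Theta$.

### 3.2 Asymptotic distribution and matching lower bounds

A loss $\mathcal L\ge0$ is *bowl-shaped* if its sublevel sets are closed, convex and symmetric.

**Theorem 3 (Exact efficiency bound).** *Let $\log n/(2m)\to\kappa\in[0,\Lambda_*)$. Assume that $\mathcal I_R$ is nonsingular and $G(|Z|=R)=0$.*

*(a) Along every local sequence,*
$$\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,\mathcal I_R^{-1}),$$
*and $-n^{-1}\sum_i\nabla_\theta\psi_m(X_i,S_i,Y_i;\hat\theta)$ is consistent for $\mathcal I_R$.*

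*(b) Suppose also that $\kappa>0$ and $1/\beta\notin\mathbb Z$. For every $r>R$, there are local sequences $(\theta+h/\sqrt n,\,G_{n,h})$, $h\in\mathbb R^{d+2}$, with a common bound on $Z$, such that every estimator $\tilde\theta$ and every bowl-shaped loss satisfy*
$$\sup_{I\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathbb E_{n,h}\,\mathcal L\big(\sqrt n(\tilde\theta-\theta)-h\big)\ \ge\ \mathbb E\,\mathcal L\big(\mathcal N(0,\mathcal I_r^{-1})\big).$$

The two parts match because $\mathcal I_r\to\mathcal I_R$ as $r\downarrow R$. When $\kappa=0$, part (a) attains the oracle bound.

**Theorem 4 (Exact exponential rate).** *Fix $\varepsilon\in(0,\Lambda_*)$.*

*(a) Suppose $\mathcal I_r$ is nonsingular for every $r>0$. There is an estimator whose error along every local sequence is*
$$O_P\big(n^{-1/2}+e^{-(\Lambda_*-\varepsilon)m}\big).$$

*(b) Suppose $1/\beta\notin\mathbb Z$. There is an $M$ such that the following holds for all large $m$. Whenever $\|\theta'-\theta\|\le e^{-(\Lambda_*+\varepsilon)m}$, there are $G_0,G_1\in\mathcal G_M$, each within total variation distance $1/m$ of $G$, such that $(\theta,G_0)$ and $(\theta',G_1)$ give the same law of $(X,S,Y)$.*

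The rank condition in (a) holds, for example, if $X$ has nonsingular covariance and $Z$ given $X$ has a positive density near zero. All proofs are in Appendix A.

## 4 Consequences for sampling budgets

The statements below are subject to the conditions of Theorems 3 and 4.

**The threshold.** Let $m\sim c\log n$, and note that $c_*=1/(2\Lambda_*)$. Root-$n$ estimation is possible for $c>c_*$. For $c<c_*$, the optimal polynomial rate has exponent $c/(2c_*)<1/2$.

**Which items count.** An item is inside the window when $m>\log n/(2\Lambda(Z))$ to first order. For a confident judge, the probability of the minority verdict is about $e^{-|Z|}$. In the limit of large $|Z|$, Proposition 1 therefore gives a simple rule: an item counts when its expected number of minority verdicts exceeds $\pi^{-2}\log n$.

**Matching the oracle.** Let $M_0$ be the essential supremum of $|Z|$. The oracle variance is attainable if $c>1/(2\Lambda(M_0))$, and is not attainable locally uniformly if $c<1/(2\Lambda(M_0))$. In particular, the condition $m/n\to\infty$ of [1] can be replaced by $m/\log n\to\infty$ after changing the estimator. No variance inflation is necessary at $m\asymp n$.

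**Testing for gaps.** Above the threshold, Theorem 3(a) gives asymptotically valid Wald tests of $\gamma_j=0$. By Theorem 4(b), however, a judge with $\gamma_j=e^{-(\Lambda_*+\varepsilon)m}$ can produce the same data as a judge with $\gamma_j=0$. No number of additional rated items separates them.

## 5 Discussion

In the binary Bridge model, a logarithmic sampling budget has the same first-order effect as discarding the items on which the judge is too confident and learning the remaining scores exactly.

**Limitations.** The results are asymptotic and assume a correctly specified model. The estimator establishes attainability, and we have not studied its finite-sample behavior. The lower bounds move a vanishing fraction of scores within a large interval, so better constants may be possible if a particular bound on $Z$ is known. They cover adaptive sampling only when each item receives at most $m$ verdicts. They also exclude integer $1/\beta$, where conditioning on $S+Y/\beta$ gives exact moment conditions as in [4].

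**Extensions.** Dichotomizing ordinal ratings gives a binary Bridge model with the same $(\beta,\gamma)$. Our upper bounds therefore apply to dichotomized data with any number of rating levels. We do not determine the efficiency bound for the full ordinal data.

## A Proofs

Positive constants $c,C$ do not depend on $m$ or $n$. We write $U''(z)=\sigma(z)\sigma(-z)$ and
$$q_z(s)=\binom ms e^{sz-mU(z)}$$
for the binomial probabilities. We repeatedly use the following *pasting rule*: a function has the local sub-mean-value property at a point if it dominates a subharmonic function nearby and equals it at that point.

### A.1 Proposition 1

The class $\mathcal W_t$ is closed under minima. If $W\in\mathcal W_t$ and $t'\le t$, then $\min(W,t')\in\mathcal W_{t'}$. Hence $w_t$ is nondecreasing in $t$, with $w_t(z)=0$ for $t<\Lambda(z)$ and $w_t(z)>0$ for $t>\Lambda(z)$. Both $w_t(z)$ and $\Lambda(z)$ are even, because $U''$ is.

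**The value at zero.** On $\mathbb S$, put $g=2\log|1+\sqrt2e^{\zeta/4}+e^{\zeta/2}|-U$. Expanding the modulus gives
$$e^{g(\zeta)}=1+\frac{2\cos^2(v/4)+2\sqrt2\cosh(z/4)\cos(v/4)}{\cosh(z/2)} .$$
Thus $U+g$ is harmonic and $0\le g\le g(0)=\Lambda_*$. Moreover, $g\to0$ uniformly as $|v|\to2\pi$ or $|z|\to\infty$.

For $W\in\mathcal W_t$, the function $t-g-W$ is bounded, subharmonic and zero on $\partial\mathbb S$. The maximum principle gives
$$W\ge t-g\quad\text{on }\mathbb S.\tag{1}$$
So $\Lambda\le\Lambda_*$. By pasting, $\Lambda_*-g$ extended by the constant $\Lambda_*$ belongs to $\mathcal W_{\Lambda_*}$. It vanishes at zero, so $\Lambda(0)=\Lambda_*$.

**Continuity.** For real $h$, we have $U''(z+h)\le e^{|h|}U''(z)$. Therefore $e^{-|h|}W(\cdot+h)\in\mathcal W_{e^{-|h|}t}$, and $\Lambda(z-h)\ge e^{-|h|}\Lambda(z)$. This shows that $\Lambda$ is positive and continuous, and that $e^z\Lambda(z)$ is nondecreasing.

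**Strict monotonicity.** Let $0\le z_1<z_2$ have midpoint $z_*$. For $z<z_*$, we have $U''(z)>U''(2z_*-z)$. Choose a smooth $\chi:\mathbb C\to[0,1]$ that vanishes at $z_1$ and equals one outside a small closed disc in $\{z<z_*,|v|<2\pi\}$. For some $\varepsilon>0$,
$$\varepsilon\nabla^2\chi\le U''(z)-U''(2z_*-z)\qquad(z<z_*).$$
Given $W\in\mathcal W_t$, set
$$\tilde W(\zeta)=\begin{cases}\min\{W(\zeta)+\varepsilon,\ W(2z_*-\bar\zeta)+\varepsilon\chi(\zeta)\},&z\le z_*,\\ W(\zeta)+\varepsilon,&z\ge z_*.\end{cases}$$
On the left, $U-\tilde W$ is a maximum of subharmonic functions. Pasting along $z=z_*$ shows that $\tilde W\in\mathcal W_{t+\varepsilon}$. Consequently,
$$w_t(z_1)\le w_{t+\varepsilon}(z_1)\le w_t(z_2),\tag{2}$$
and $\Lambda(z_1)\ge\Lambda(z_2)+\varepsilon$.

**The tail: upper bound.** The coordinate $u=e^{\zeta/2}$ maps the open strip onto $\mathbb C\setminus(-\infty,0]$. Regard $W\in\mathcal W_t$ as a function of $u$, equal to $t$ on the slit. It is continuous by (1). Since $U''\le e^z$, pasting shows that $|u|^2-W$ is subharmonic on $\mathbb C$. Hence so is $2(\operatorname{Im}u)^2-W$.

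For $\operatorname{Im}k>0$, let
$$\varphi(k)=\frac1\pi\int_{-1}^1\frac{s\,ds}{s-k}.$$
Its imaginary part is bounded. Its boundary values are $\frac2\pi(1-k\operatorname{artanh}k)+ik$ on $(-1,1)$, and are real and negative for $|k|>1$. Also, $\varphi(i\varepsilon)$ is positive and increases to $2/\pi$ as $\varepsilon\downarrow0$.

Fix $\eta>0$ and substitute $u=\eta\varphi(k)$ in $2(\operatorname{Im}u)^2-W$. The result is bounded and subharmonic in $k$, so the Poisson inequality gives
$$-W(\eta\varphi(i\varepsilon))\le\frac\varepsilon\pi\left[\int_{-1}^1\frac{2\eta^2s^2\,ds}{s^2+\varepsilon^2}-\int_{|s|>1}\frac{t\,ds}{s^2+\varepsilon^2}\right]=\frac\varepsilon\pi\,[4\eta^2-2t+o(1)].$$
If $t>2\eta^2$, the right side is negative for small $\varepsilon$, and it does not depend on $W$. By continuity of $\Lambda$, we get $\Lambda(z)\le2\eta^2$ at $e^{z/2}=2\eta/\pi$. By evenness, $\Lambda(z)\le\frac{\pi^2}2e^{-|z|}$.

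**The tail: lower bound.** The boundary values of $\varphi$ on the first quadrant trace once the boundary of
$$\Omega=\Big\{u_1+iu_2:\ 0<u_2<1,\ u_1<\tfrac2\pi(1-u_2\operatorname{artanh}u_2)\Big\}.$$
The argument principle, applied to $1/(\varphi+i)$, shows that $\varphi$ maps the quadrant conformally onto $\Omega$. Write $k=k_1+ik_2$ for its inverse.

By the Cauchy–Riemann equations, the field $4(-k_2,\ u_2-k_1)$ has curl zero and divergence $4$. It vanishes on the curved side of $\Omega$. Let $W^\circ$ be its potential, normalized to vanish on that side. Extend $W^\circ$ by zero to the upper half-plane, and then evenly to $\mathbb C$. It has the following properties.

- It is nonincreasing in $u_1$, and hence nonnegative.
- Its normal derivative vanishes on $(0,2/\pi)$, where $k_1=0$.
- On $(-\infty,0)$, where $k>1$, it is constant and has negative upward derivative.
- That constant is $\int_0^14(1-u_2)\,du_2=2$, because $k\to1$ as $u_1\to-\infty$.
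- It is continuous at the origin, where $k=O(|u|^{-1/2})$.

Thus $\nabla^2W^\circ\le4$ in the sense of distributions, and $W^\circ(2/\pi)=0$.

On the left half of $\mathbb S$, use the coordinate $\vartheta=\arctan e^{\zeta/2}$. There $U=\log\cosh(2\operatorname{Im}\vartheta)-2\log|\cos\vartheta|$, whose Laplacian in $\vartheta$ is $4\operatorname{sech}^2(2\operatorname{Im}\vartheta)$. For small $\eta$, put
$$W=\eta^2\operatorname{sech}^2(2\eta)\min\{2,W^\circ(\vartheta/\eta)\}.$$
This is supported in $|\operatorname{Im}\vartheta|\le\eta$, so $U-W$ is subharmonic.

Extend $W$ evenly in $z$. The segment $z=0$ corresponds to $\operatorname{Re}\vartheta=\pm\pi/4$. The extension vanishes near $\operatorname{Re}\vartheta=\pi/4$ and near $\zeta=\pm\pi i$. Near $\operatorname{Re}\vartheta=-\pi/4$, monotonicity of $W^\circ$ makes it the minimum of the displayed function and its mirror image. So $U-W$ remains subharmonic.

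Extending by a constant outside $\mathbb S$ gives a member of $\mathcal W_t$ with $t=2\eta^2\operatorname{sech}^2(2\eta)$. It vanishes at $e^{z/2}=\tan(2\eta/\pi)$. Letting $\eta\downarrow0$ gives $\liminf e^{|z|}\Lambda(z)\ge\pi^2/2$. ∎

### A.2 Proposition 2

We use Hörmander's estimate [15, Theorem 4.4.2]. If $V$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-V}<\infty$, then $\bar\partial Q=f$ has a solution with
$$\int|Q|^2e^{-V}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-V}.$$

**Step 1: peak functions that are small near $\partial\mathbb S$.** Choose $t<t_1<t_2<\Lambda(r)$. Take $\rho\in(0,1)$ such that $t_2<\Lambda(r+\rho)$ and $g\le t_2-t_1$ for $2\pi-\rho\le|v|\le2\pi$.

If $W\in\mathcal W_{t_2}$ and $h\in[-\rho,\rho]$, then (1) shows that $\min\{W(\cdot-ih),t_1\}\in\mathcal W_{t_1}$. Since $w_{t_2}=0$ on $[-r-\rho,r+\rho]$, it follows that $w_{t_1}=0$ on the rectangle
$$D=\{|z|\le r+\rho,\ |v|\le\rho\}.$$

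For $\xi\in[-r,r]$, define $E_\xi(\zeta)=(1+e^{(\zeta+\xi)/2})^{2m}(1+e^\xi)^{-m}$. On $\mathbb S$,
$$|E_\xi|e^{-mU}=\left(1-\frac{|e^{\zeta/2}-e^{\xi/2}|^2}{(1+e^z)(1+e^\xi)}\right)^m\le e^{-cm\min(1,|\zeta-\xi|^2)}.\tag{3}$$
Let $\tau$ be a smooth cutoff supported in $D$ and equal to one near $[-r,r]$. For some $\delta>0$, the left side of (3) is at most $e^{-4\delta m}$ wherever $\tau\ne1$. By compactness of $D$ and closure under minima, some $W\in\mathcal W_{t_1}$ satisfies $W\le\delta$ on $D$.

Apply Hörmander's estimate with $V=2m(U-W)$ and $f=E_\xi\bar\partial\tau$. Its right side is at most $Ce^{-6\delta m}$. The function $A_\xi=\tau E_\xi-Q$ is entire.

Fix $v_0\in(\pi,2\pi)$ and $z_0>r+2$ such that $g\le(t_1-t)/2$ whenever $|v|\ge v_0$ or $|z|\ge z_0$. Within a fixed distance of these points, $\tau=0$ and, by (1), $W\ge t$. Apply the mean-value inequality to $|A_\xi-E_\xi|^2$ and $|A_\xi|^2$ on discs of radius $1/m$, across which $mU$ varies by at most $2$. For large $m$, on $\{|z|\le m,|v|\le v_0\}$, we obtain
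$$|A_\xi-E_\xi|\le e^{m(U-\delta)},\tag{4}$$
$$|A_\xi|\le e^{m(U-t-\delta)}\quad\text{if }|v|=v_0\text{ or }|z|\ge z_0.\tag{5}$$
Only polynomial factors are lost, so both bounds in fact hold with $2\delta$. This slack lets us choose $A_\xi$ piecewise constant in $\xi$, and hence measurably.

**Step 2: inversion.** Define
$$T_\xi(s;b)=\frac1{2\pi i\binom ms}\int_{\hat z_s-iv_0}^{\hat z_s+iv_0}A_\xi(\zeta)e^{-(s+b)\zeta}\,d\zeta .$$
We claim that, uniformly for bounded real $b$ and real $|z|\le M$,
$$e^{bz}\sum_{s=0}^mq_z(s)T_\xi(s;b)=A_\xi(z)e^{-mU(z)}+O\big(m^Ce^{-(t+\delta)m}\big).\tag{6}$$
The leading term does not depend on $b$.

In this step $z$ is fixed, and we write $z'=\operatorname{Re}\zeta$. The $s$th term on the left is $(2\pi i)^{-1}$ times the integral of $A_\xi(\zeta)e^{(s+b)(z-\zeta)-mU(z)}$. Move its segment to $z'=z$. On the horizontal sides, (5) bounds the integrand by
$$e^{-(t+\delta)m}\,e^{b(z-z')}\,q_z(s)/q_{z'}(s).$$
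Here $|z'|\le M+\log(2m+1)$. Also, $s$ is a mode of $q_{\hat z_s}$, so $q_{\hat z_s}(s)\ge1/(m+1)$. Log-concavity in $z'$ then gives $q_{z'}(s)\ge q_z(s)/(m+1)$ between $z$ and $\hat z_s$. The horizontal sides therefore fit within the error in (6).

Summing the geometric series leaves
$$\frac{e^{-mU(z)}}{2\pi i}\int_{z-iv_0}^{z+iv_0}A_\xi(\zeta)e^{b(z-\zeta)}\,\frac{1-e^{(m+1)(z-\zeta)}}{1-e^{z-\zeta}}\,d\zeta .$$
Let $\mathcal C_\pm$ join these endpoints along three sides of a rectangle, with vertical side at $z'=\pm\max(z_0,M+1)$. On both paths, (5) holds and the denominator is bounded away from zero.

Deform the integral to $\mathcal C_+$ and split the numerator. The second term fits within the error, since $U(z')+z-z'\le U(z)$ for $z'\ge z$. Move the first term to $\mathcal C_-$, where it fits within the error because $U(z')\le U(z)$. As $v_0<2\pi$, the only pole crossed is $\zeta=z$. Its residue is the leading term of (6).

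**Step 3: the corrected score.** Set
$$\psi_m=\operatorname{Re}\int_{-r}^r\sqrt{\frac{mU''(\xi)}{4\pi}}\ \omega(\xi)\,(p_\theta\nabla_\theta\lambda_\theta)(x,\xi)\Big[ye^{-a_\theta(x)}T_\xi(s;b)-(1-y)T_\xi(s;0)\Big]d\xi .$$
We have $p_\theta(x,z)e^{-a_\theta(x)}=(1-p_\theta(x,z))e^{bz}$. The leading terms in (6) therefore cancel in the conditional mean of the bracket. This proves (b).

For (a), abbreviate $\hat z=\hat z_s$. The function $\psi_m$ and its derivatives in $\theta$ are real parts of integrals
$$J=\frac1{2\pi q_{\hat z}(s)}\int_{-r}^r\!\int_{-v_0}^{v_0}\sqrt{\frac{mU''(\xi)}{4\pi}}\ \Gamma(\xi,\hat z+iv)\,A_\xi(\hat z+iv)\,e^{-mU(\hat z)-isv}\,dv\,d\xi ,$$
where $\Gamma(\xi,\zeta)$ is
$$\omega(\xi)\,(p_\theta\nabla_\theta\lambda_\theta)(x,\xi)\,[ye^{-a_\theta(x)-b\zeta}-(1-y)]$$
or one of its derivatives in $\theta$. On the diagonal, the displayed expression equals $\omega(\xi)\dot\ell_\theta(x,\xi,y)$. It suffices to prove that $J=\Gamma(\hat z,\hat z)+o(1)$ uniformly.

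The factors $\Gamma$ and $1/q_{\hat z}(s)$ are polynomially bounded in $m$. By (4), we may replace $A_\xi$ by $E_\xi$. If $|\hat z|>r+1$, then $\Gamma(\hat z,\hat z)=0$, and (3) gives $J=o(1)$.

Otherwise, substitute $\xi=\hat z+\xi'/\sqrt m$ and $v=v'/\sqrt m$. Since $|m\sigma(\hat z)-s|\le\frac12$, Taylor expansion gives, locally uniformly in $(\xi',v')$,
$$E_\xi(\hat z+iv)e^{-mU(\hat z)-isv}=\exp\{-U''(\hat z)(\xi'^2+v'^2-2i\xi'v')/4\}+o(1).$$
The Gaussian on the right has integral $2\sqrt2\pi/U''(\hat z)$. Stirling's formula gives $q_{\hat z}(s)\sim(2\pi mU''(\hat z))^{-1/2}$. The normalizing factors, including the Jacobian, are thus asymptotic to $U''(\hat z)/(2\sqrt2\pi)$. Finally, (3) supplies a Gaussian dominating function, and the functions $\Gamma$ are bounded and equicontinuous on compact sets. This proves (a). ∎

### A.3 Theorems 3(a) and 4(a)

For fixed $j$, we have $\sqrt n\,e^{-t_jm}\to0$. We can therefore let $j=j(n)\to\infty$ so slowly that two bounds hold for large $n$: the errors in Proposition 2(a) are at most $1/j$, and the conditional bias on $|z|\le j$ is at most $1/(j\sqrt n)$. This choice depends only on $\mathcal X$, $\Theta$ and the sequence $m_n$.

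Fix a local sequence, and let $\Psi_n(\theta')=n^{-1}\sum_i\psi_m(X_i,S_i,Y_i;\theta')$. Hoeffding's inequality and $|\hat z_S|\le\log(2m+1)$ imply that $\hat z_S-Z\to0$ in every $L^p$. Since $G(|Z|=R)=0$, we also have $\omega_j(\hat z_S)-\mathbf 1\{|Z|<R\}\to0$ in probability.

The plug-in score and its first two derivatives in $\theta'$ are bounded by $C(1+|\hat z_S|)^3$. The law of large numbers and Proposition 2(a) therefore show that $\Psi_n$ and its gradient converge uniformly in probability to
$$\Psi(\theta')=\mathbb E_G\big[\mathbf 1\{|Z|<R\}(p_\theta-p_{\theta'})\nabla_{\theta'}\lambda_{\theta'}\big]$$
and its gradient.

The coefficients of $\lambda_{\theta'}$ on $(1,x,z)$ are a diffeomorphic function of $\theta'$. Thus $\Psi(\theta')=0$ implies
$$\mathbb E_G[\mathbf 1\{|Z|<R\}(p_\theta-p_{\theta'})(\lambda_\theta-\lambda_{\theta'})]=0 .$$
Since $\sigma$ is strictly increasing and $\mathcal I_R$ is nonsingular, this forces $\theta'=\theta$. Moreover, $\nabla\Psi(\theta)=-\mathcal I_R$.

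By the inverse function theorem, $\Psi_n$ has a zero with probability tending to one. Hence $\hat\theta$ is a zero with probability tending to one, and it is consistent. Taylor expansion gives
$$\hat\theta-\theta_n=(\mathcal I_R^{-1}+o_P(1))\,\Psi_n(\theta_n).$$
The summands have mean $o(n^{-1/2})$, covariance tending to $\mathcal I_R$, and bounded fourth moments. Lyapunov's theorem gives the limit in Theorem 3(a). Uniform convergence of the gradient gives consistency of the information estimate.

For Theorem 4(a), take $t=\Lambda_*-\varepsilon$ and $r>0$ with $\Lambda(r)>t$. Use a fixed $\omega\geq0$ that is positive exactly on $(-r,r)$. The same argument applies with weight $\omega(Z)$, and now $\Psi_n(\theta_n)=O_P(n^{-1/2}+e^{-tm})$. ∎

### A.4 Small bias forces small signal

For a real function $\psi(s,y)$ and $x\in\mathcal X$, define
$$B(z)=\mathbb E_\theta[\psi(S,Y)\mid x,z],\qquad \Delta(z)=\sum_sq_z(s)\{\psi(s,1)-\psi(s,0)\}.$$
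Write $\|\cdot\|_M$ for the supremum norm on $[-M,M]$, and $\|\cdot\|_\infty$ for the supremum over the whole domain.

**Lemma 5.** *Suppose $b\notin\mathbb Z$, and fix $\varepsilon,t>0$. For every sufficiently large $M$, the following hold for all large $m$, uniformly in $x$ and $\psi$:*

*(a) $\|\Delta\|_M\le e^{(\Lambda_*+\varepsilon)m}\|B\|_M$;*

*(b) $|\Delta(z)|\le e^{(\varepsilon-w_t(z))m}\big(\|\psi\|_\infty+e^{tm}\|B\|_M\big)$ for $|z|\le M$.*

*Proof.* Exchanging the human labels if necessary, assume $b>0$. Put $a=a_\theta(x)$ and $m'=m+b$, and define
$$F_y(\zeta)=e^{y(a+b\zeta)}\sum_s\binom ms\psi(s,y)e^{s\zeta},\qquad F=F_0+F_1 .$$
Then $B(z)=F(z)e^{-mU(z)}/(1+e^{a+bz})$. Consequently,
$$|F(z)|\asymp|B(z)|e^{m'U(z)},\qquad |F(\zeta)|\le C\|\psi\|_\infty e^{m'U(\zeta)},\tag{7}$$
with constants independent of $M$. We also have
$$F(\zeta\pm2\pi i)-F(\zeta)=(e^{\pm2\pi ib}-1)F_1(\zeta).\tag{8}$$
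If $\|B\|_M=0$, analyticity and (8) give $\psi=0$. Assume otherwise.

**Step 1: a subharmonic function on the strip.** Let $e^{2\pi c_b}=2/|\sin\pi b|$ and $H_\pm(\zeta)=\log|F(\zeta\mp2\pi i)|\pm c_bv$. On $\mathbb S$, set
$$H=\begin{cases}H_+,&v\ge\pi,\\ \max(H_+,H_-),&|v|\le\pi,\\ H_-,&v\le-\pi.\end{cases}$$
For odd $k$, we can write $F(z+k\pi i)=c_0+e^{k\pi ib}c_1$, with real $c_0,c_1$ independent of $k$. Hence
$$|F(z\pm3\pi i)|\le2\max(|c_0|,|c_1|)\le\frac2{|\sin\pi b|}\,|F(z\mp\pi i)| .$$
The definitions of $H$ therefore agree at $v=\pm\pi$. So $e^H$ is continuous, and $H$ is subharmonic by pasting.

By (7),
$$H\le m'U+\log\|\psi\|_\infty+C\ \text{ on }\mathbb S,\qquad H\le m'U+\log|B(z)|+C\ \text{ on }\partial\mathbb S.\tag{9}$$
Since $\Delta=e^{-mU}(e^{-a-bz}F_1-F_0)$, identity (8) gives
$$|\Delta(z)|\le C_M\big(e^{H(z)-m'U(z)}+\|B\|_\infty\big)\qquad(|z|\le M).\tag{10}$$

**Step 2: a large interval controls the whole line.** Let $\varpi(\zeta)$ be the harmonic measure in $\mathbb S$ of $\partial\mathbb S\cap\{|z|>M\}$. The function $H-m'(U+g)$ is subharmonic and bounded above. Thus (9) yields
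$$H-m'(U+g)\le C+(1-\varpi)\log\|B\|_M+\varpi\log\|B\|_\infty.\tag{11}$$
For large $M$, on $z=\pm M/2$ we have $\varpi\le\frac12$ and $g+U(-M/2)\le\varepsilon/4$.

Let $N(z)=\max_{y,v}|F_y(z+iv)|$. Each $|F_y|$ has period $2\pi$ in $v$. Applying (8) for $v\in[-2\pi,0]$ gives $N(z)\le C\max_{|v|\le2\pi}e^{H(z+iv)}$.

The maximum principle for polynomials in $e^\zeta$ and $e^{-\zeta}$ shows that $N(z)$ is nondecreasing and $e^{-m'z}N(z)$ is nonincreasing. These facts extend the bound (11) from $z=\pm M/2$ to
$$|B(z)|\le CN(z)e^{-m'U(z)}\le Ce^{\varepsilon m/4}\sqrt{\|B\|_M\|B\|_\infty}\qquad(|z|\ge M/2).$$
The resulting bound on $|B(z)|$ is trivial for $|z|\le M/2$. Taking the supremum gives
$$\|B\|_\infty\le Ce^{\varepsilon m/2}\|B\|_M.\tag{12}$$
Part (a) follows from (10)–(12) and $g\le\Lambda_*$.

**Step 3: comparison with the obstacle problem.** Scale $\psi$ so that $\max(\|\psi\|_\infty,e^{tm'}\|B\|_\infty)=1$. With $C$ from (9), put
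$$W=\min\{t,\ U-(H-C)/m'\}$$
on $\mathbb S$, and $W=t$ elsewhere. By (9) and pasting, $W\in\mathcal W_t$. Hence $H-m'U\le C-m'w_t$. Since $w_t\le t$, inequality (10) gives $|\Delta(z)|\le C_Me^{-mw_t(z)}$. Undoing the scaling and using (12) proves (b). ∎

### A.5 Theorems 3(b) and 4(b)

Let $f_\theta(x,z)$ be the conditional probability vector of $(S,Y)$, and write $f_\theta(x,\mu)=\int f_\theta(x,z)\,\mu(dz)$. With $d_z(s,y)=(2y-1)q_z(s)$,
$$f_{\theta'}(x,z)-f_\theta(x,z)=(p_{\theta'}-p_\theta)(x,z)\,d_z,\qquad\langle\psi,d_z\rangle=\Delta(z).\tag{13}$$
Let $\operatorname{osc}B$ be the maximum of $B$ minus its minimum on $[-M,M]$. Subtracting the midrange of $B$ from $\psi$ leaves $\Delta$ unchanged and at most doubles $\|\psi\|_\infty$. Lemma 5 therefore holds with $\operatorname{osc}B$ in place of $\|B\|_M$, and $2\|\psi\|_\infty$ in place of $\|\psi\|_\infty$.

We always take $M$ large enough that $G\in\mathcal G_M$. Twice below, we choose probability measures depending on $(x,z)$. In both cases the admissible choices form a closed set with nonempty weakly compact sections. The Kuratowski–Ryll-Nardzewski selection theorem then provides a Borel choice.

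**Proof of Theorem 4(b).** Take $M$ from Lemma 5 with $\varepsilon/2$. For $(x,z)\in\mathcal X\times[-M,M]$, consider the compact convex set
$$\mathcal K_\theta=\big\{(1-m^{-1})f_\theta(x,z)+m^{-1}f_\theta(x,\mu):\ \mu\text{ a probability measure on }[-M,M]\big\}.$$
If $\mathcal K_\theta$ and $\mathcal K_{\theta'}$ were disjoint, some $\psi$ would satisfy $\max_{\mathcal K_\theta}\langle\psi,\cdot\rangle<\min_{\mathcal K_{\theta'}}\langle\psi,\cdot\rangle$. By (13) and Lemma 5(a),
$$m^{-1}\operatorname{osc}B<C\|\theta'-\theta\|\,\|\Delta\|_M\le Ce^{-\varepsilon m/2}\operatorname{osc}B .$$
This is impossible for large $m$. So the sets share a point, represented by measures $\mu^0_{x,z}$ and $\mu^1_{x,z}$ respectively.

To obtain $G_j$, draw $(X,Z)$ from $G$ and, with probability $1/m$, replace $Z$ by a draw from $\mu^j_{X,Z}$. The two observed laws coincide. ∎

**Proof of Theorem 3(b).** Since $\Lambda(r)<\kappa$, the number $\delta=w_\kappa(r)/3$ is positive. By (2), $w_\kappa(z)\ge3\delta$ for $|z|\ge r$. Choose $M>r$ so that Lemma 5 holds with $(\varepsilon,t)=(\delta,\kappa)$ and $\sigma(M)\ge e^{-\delta}$. Put $L=e^{(\kappa-\delta)m}$, so that $L/\sqrt n=e^{-\delta m+o(m)}$.

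*Step 1: imitate a parameter change by moving latent scores.* For $r\le|z|\le M$ and large $m$, there are probability measures $\mu^\pm_{x,z}$ on $[-M,M]$ with
$$\big\|d_z-Lf_\theta(x,\mu^+_{x,z}-\mu^-_{x,z})\big\|_1\le e^{-\delta m}.\tag{14}$$
Otherwise, separating $d_z$ from the compact convex set of such approximable vectors would give a $\psi$ with
$$\Delta(z)>L\operatorname{osc}B+e^{-\delta m}\|\psi\|_\infty .$$
But Lemma 5(b) gives $\Delta(z)\le e^{-2\delta m}(2\|\psi\|_\infty+e^{\kappa m}\operatorname{osc}B)$, a contradiction.

*Step 2: construct the alternatives.* Write $\theta_h=\theta+h/\sqrt n$, and let $G_X$ be the law of $X$. Define measures in $(x,z')$, integrating over $z$, by
$$\nu_h=L\int_{|z|\ge r}(p_\theta-p_{\theta_h})(x,z)\,(\mu^+_{x,z}-\mu^-_{x,z})(dz')\,G(dx,dz),$$
$$\bar\nu=\frac1m\int_{|z|\ge r}(\mu^+_{x,z}+\mu^-_{x,z})(dz')\,G(dx,dz)+\frac1m\,G_X(dx)\,\mathbf 1_{[-M,M]}(z')\,dz' .$$
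The signed measure $\nu_h$ has total mass zero. For fixed $h$ and large $n$, the first term of $\bar\nu$ dominates $|\nu_h|$. Hence
$$G_{n,h}=c_n(G+\bar\nu+\nu_h),\qquad c_n=(1+\|\bar\nu\|)^{-1},$$
eventually belongs to $\mathcal G_M$, and it tends to $G$ in total variation. For the finitely many remaining $n$, use $G$. Let $P_h$ be the law of $(X,S,Y)$ under $(\theta_h,G_{n,h})$.

*Step 3: compare with an experiment that has information $\mathcal I_r$.* Draw $(X,Z)$ from $c_n(G+\bar\nu)$. Generate $Y$ with parameter $\theta$ if the draw came from $G$ and $|Z|\ge r$, and with parameter $\theta_h$ otherwise. Generate $S$ as usual. Let $\tilde P_h$ be the resulting law of $(X,S,Y)$.

By (13), the density of $\tilde P_h-P_h$ with respect to $G_X$ times counting measure is
$$c_n\int_{|z|\ge r}(p_\theta-p_{\theta_h})(x,z)\,\big[d_z-Lf_{\theta_h}(x,\mu^+_{x,z}-\mu^-_{x,z})\big]\,G(dz\mid x).$$
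By (14), its $\ell_1$ norm in $(s,y)$ is at most
$$Cn^{-1/2}\big(e^{-\delta m}+Ln^{-1/2}\big)=n^{-1/2}e^{-\delta m+o(m)} .$$

We also need a lower bound on the density of $P_h$. The standard inequality $q_z(s)\ge(m+1)^{-1}e^{-m\,\mathrm{KL}(s/m\,\|\,\sigma(z))}$ gives
$$\max_{|z|\le M}q_z(s)\ge\sigma(M)^m/(m+1).$$
Since $|\partial_z\log q_z(s)|\le m$, the second term of $\bar\nu$ makes the density of $P_h$ at least $c\,m^{-3}e^{-\delta m}$. Therefore
$$\chi^2(\tilde P_h\,\|\,P_h)\le n^{-1}e^{-\delta m+o(m)}=o(1/n).$$
The total variation distance between $\tilde P_h^{\otimes n}$ and $P_h^{\otimes n}$ thus tends to zero for every $h$.

*Step 4: apply the minimax theorem.* In the auxiliary experiment, reveal $Z$ and the mixture component of every item. This can only help an estimator. The parameter $h$ then enters only through a logistic regression with bounded regressors. That regression uses the items from $G$ with $|Z|<r$, together with a vanishing fraction of items from $\bar\nu$. Taylor expansion shows that its log-likelihood ratio is
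$$h^\top\Xi_n-\tfrac12h^\top\mathcal I_rh+o_P(1),\qquad \Xi_n\xrightarrow{d}\mathcal N(0,\mathcal I_r).$$

The local asymptotic minimax theorem [16, Theorem 3.11.5] states that, under such an expansion, the local minimax risk for a bowl-shaped loss is at least $\mathbb E\mathcal L(\mathcal N(0,\mathcal I_r^{-1}))$. Step 3 transfers this bound to $P_h^{\otimes n}$ for bounded losses. Truncating $\mathcal L$ and applying monotone convergence completes the proof. ∎
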